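# Power substitutions give copositivity tests of polylogarithmic degree

Claude

*Autonomous unpublished manuscript*

## Abstract

Parrilo's tests for copositivity substitute $x_i=z_i^2$ in a quadratic form, multiply by $(\sum z_i^2)^r$, and look for a sum of squares. We show that, for matrices of fixed order $n$, repeating the substitution is far more efficient than raising $r$. With $x_i=z_i^{2k}$ and no multiplier, the test is invariant under diagonal scaling. When $k$ is a large power of two, its error relative to the diagonal is at most $\exp(-k^c)$, where $c>0$ depends only on $n$. With a multiplier of exponent $O(n^4k\log nk)$, the error relative to the largest entry is at most $2^{-k}$. For $n\ge5$, scalings of the Horn form show that the worst-case error is at least $(2k+r)^{-Ck}$ for all $k$ and $r$. In particular, the original tests converge only polynomially.

## 1 Introduction

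A symmetric matrix $M$ is *copositive* if $x^TMx\ge0$ for all $x\ge0$. Parrilo [13] obtained semidefinite certificates for this property in two steps. The substitution $x_i=z_i^2$ removes the sign constraints, and a multiplier $(\sum z_i^2)^r$ is then raised until the product is a sum of squares. He asked how conservative these tests are, and pointed out that the required $r$ grows as the form approaches degeneracy.

Much is now known about the second step. In fixed dimension the error is $O(1/r)$ [5], and in fact $O(1/r^2)$ [7]. An $O(1/r^4)$ bound for sums of squares on the sphere has been announced in [3]. Some level is exact for each copositive matrix of order five [16] and for the matrices of the stable set problem [2, 16], but not for every copositive matrix of order six [11]. The tests also depend on the units of the variables: a matrix that fails level zero fails any given level after a suitable diagonal scaling [6].

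This paper varies the first step. We substitute $x_i=z_i^{2k}$, and prove the following for accuracy $\varepsilon$.

- **No multiplier is needed.** For fixed $n$, degree $(\log1/\varepsilon)^{O(1)}$ suffices, uniformly over all diagonal scalings (Theorem 3).
- **A multiplier makes the degree nearly linear.** Degree $O(n^4\log(1/\varepsilon)\log(n\log1/\varepsilon))$ then suffices (Theorem 1).
- **This is close to optimal.** For $n\ge5$, every choice of $k$ and $r$ needs degree $\Omega(\log(1/\varepsilon)/\log\log(1/\varepsilon))$. The choice $k=1$ needs degree $\varepsilon^{-\Omega(1)}$ (Theorem 4).

The link between the first two statements is an exchange principle (Theorem 2): a multiplier can be traded for a finer substitution, at an exponentially small cost.

Power substitutions were studied by Reznick [15] and by Powers and Reznick [14], who showed that the Horn form is not a sum of squares after any of them. Bodirsky, Kummer and Thom [4] used this to prove that the copositive cone has no semidefinite representation for $n\ge5$. They also observed that no real linear functional separates a polynomial nonnegative on the open orthant from the sums of squares with rational exponents [4, Proposition 3.6]. These papers give no rate of convergence. To our recollection, R. Hildebrand has also proposed such substitutions as a hierarchy of relaxations, and no credit is claimed here for the definition. A different alternative to multipliers, based on case distinctions, appears in [1].

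Section 2 fixes notation, and Section 3 develops three tools. Section 4 proves the upper bounds, Section 5 treats the Horn form, and Section 6 lists what remains open.

## 2 Background

Throughout, $n\ge2$. We write $q_M(x)=x^TMx$ and $\|M\|=\max|m_{ij}|$, and $\operatorname{Diag}(M)$ is the diagonal part of $M$. Let $\Sigma$ denote the sums of squares of forms in $z_1,\dots,z_n$. For $k\ge1$ and $r\ge0$, define

$$\mathcal K_n(k,r)=\Big\{M:\ \Big(\sum_i z_i^2\Big)^r q_M(z_1^{2k},\dots,z_n^{2k})\in\Sigma\Big\}.$$

This is a convex cone of copositive matrices that contains all entrywise nonnegative matrices. Membership is an LMI of order $\binom{2k+r+n-1}{n-1}$ that is affine in $M$. The cones of [13] are $\mathcal K_n(1,r)$.

Iterating the substitution of [13] gives the nested cones $\mathcal K_n(2^j,0)$. These are invariant under $M\mapsto EME$ for positive diagonal $E$, because the scaling can be absorbed into the $z_i$.

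We use four classical facts; see [17] for the second and fourth.

- **(F1)** Nonnegative binary forms and nonnegative quadratic polynomials are sums of squares.
- **(F2)** (Lukács) A polynomial of degree at most $d$ that is nonnegative on $[0,1]$ is a sum of terms $\tau^a(1-\tau)^bp(\tau)^2$, with $a,b\in\{0,1\}$, each of degree at most $d$.
- **(F3)** (Hurwitz [9]) If $a\in\mathbb N^n$ and $|a|=d$, then $\sum_i(a_i/d)z_i^{2d}-z^{2a}\in\Sigma$.
- **(F4)** (Markov) If $p$ has degree at most $d$, then $\max|p'|\le(2d^2/\ell)\max|p|$ on any interval of length $\ell$.

The letter $C$ denotes constants that may change from line to line. They are absolute unless stated otherwise.

## 3 Localization and approximation in one variable

The first tool is a polynomial partition of unity with exponential tails. The product used in the proof goes back to Ingham [10]. Parametrize $[0,1]$ by $\tau=\sin^2(\theta/2)$, and divide $[0,\pi]$ into equal consecutive intervals $I_1,\dots,I_L$.

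**Lemma 1.** *For $L\ge2$ there are polynomials $w_1,\dots,w_L$ of degree at most $CL\log L$, nonnegative on $[0,1]$, such that $\sum_aw_a=1$ and $w_a(\tau)\le Ce^{-3|a-b|}$ whenever $\theta\in I_b$.*

**Proof:** Put $m_j=\lceil6L/j\rceil$ and

$$\kappa_0(\theta)=\prod_{j=1}^{4L}\Big(\frac{\sin(m_j\theta/2)}{m_j\sin(\theta/2)}\Big)^2 .$$

This is an even trigonometric polynomial of degree $\sum(m_j-1)\le CL\log L$. Let $|\theta|\le\pi$. All factors lie in $[0,1]$, and those with $j\le L|\theta|$ are at most $(\pi/6)^2<1/e$. Hence $\kappa_0\le e^{1-L|\theta|}$.

The $j$th factor is at least $1-m_j^2\theta^2/12$, and $\sum m_j^2\le240L^2$. So $\kappa_0\ge1/2$ for $|\theta|\le1/(7L)$. The normalization $\kappa=\kappa_0/\int_{-\pi}^\pi\kappa_0$ therefore satisfies $\kappa\le CLe^{-L|\theta|}$. Take

$$w_a=\int_{I_a}\big(\kappa(\theta-\phi)+\kappa(\theta+\phi)\big)\,d\phi .$$

This is even in $\theta$, so it is a polynomial in $\tau$. The $w_a$ sum to one. For $\theta,\phi\in[0,\pi]$, the distance from $\theta+\phi$ to $2\pi\mathbb Z$ is at least $|\theta-\phi|$, which gives the tail bound. $\square$

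The second tool approximates rational functions by fractional powers. For a function of $v\ge0$, set

$$\|\varphi\|_J=\sup_{v\ge0}\frac{|\varphi(v)|}{\max(1,v)^J}.$$

In several variables the weight is $\prod_l\max(1,v_l)^J$. The proof uses the Blaschke product method of Müntz approximation; compare [12].

**Lemma 2.** *Let $\mu\ge1$ be odd, let $\lambda\ge2$, $s\ge1$ and $0\le b\le s$ be integers, and let $a\ge1$ be real. Put $\varphi(v)=y^b(1+y)^{-s}$, where $y=v^\lambda/a$. There is a polynomial $P$ of degree at most $\mu\lambda$ with*

$$\|\varphi-P\|_{\mu\lambda}\le4e^{\mu+s}(5/\lambda)^{\mu/2}.$$

**Proof:** Write $u=v^\lambda$. Division by $\max(1,u)^\mu$ places all the functions involved in $C[0,\infty]$. By the Hahn–Banach theorem, it suffices to bound $\ell(\varphi)$ for a functional $\ell$ of norm one that annihilates $u^{j/\lambda}$ for $0\le j\le\mu\lambda$.

The function $F(\zeta)=\ell(u^\zeta)$ is holomorphic and bounded by one on $0<\operatorname{Re}\zeta<\mu$. It has at least $\mu\lambda/3$ zeros in $[\mu/4,3\mu/4]$. The map $\zeta\mapsto\tan\frac{\pi(\zeta-\mu/2)}{2\mu}$ takes the strip onto the unit disc. It takes these zeros to real points $\xi_j$ with $|\xi_j|\le\tan\frac\pi8$, and it takes $\mu/2+i\omega$ to $it$, where $t=\tanh\frac{\pi\omega}{2\mu}$.

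At $it$, each Blaschke factor has squared modulus

$$1-\frac{(1-t^2)(1-\xi_j^2)}{1+t^2\xi_j^2}\le1-0.7\,e^{-\pi|\omega|/\mu}.$$

Using $e^{-X}\le1/X$, we obtain

$$|F(\mu/2+i\omega)|\le\exp\Big(-\frac{\mu\lambda}{10}e^{-\pi|\omega|/\mu}\Big)\le(5/\lambda)^{\mu/2}e^{\pi|\omega|/2}.\tag{1}$$

Let $Q(\zeta)=\prod_{l=1}^{s-1}(\zeta-b+l)/(s-1)!$. For $j\ge1$, the coefficient of $y^j$ in $\varphi$ is $(-1)^{j-b}Q(j)$. Summing residues for $0<y<1$, and continuing analytically to all $y>0$, gives

$$\varphi=p(y)-\frac{(-1)^b}{2}\int_{\mathbb R}\frac{Q(\zeta)y^\zeta}{\sin\pi\zeta}\,d\omega,\qquad\zeta=\mu/2+i\omega,$$

where $p$ is a polynomial of degree less than $\mu/2$. On this line $|\sin\pi\zeta|=\cosh\pi\omega$, $|a^{-\zeta}|\le1$, and

$$|Q(\zeta)|\le\frac{(|\omega|+\mu+s)^{s-1}}{(s-1)!}\le e^{|\omega|+\mu+s}.$$

Apply $\ell$, which annihilates $p$, and use (1). The remaining integral is at most $\int e^{-(\pi/2-1)|\omega|}d\omega<4$. $\square$

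We also need a linear method of approximation. Choose $v_0,\dots,v_J\ge0$ so that the absolute value of $\det\big(v_j^l/\max(1,v_j)^J\big)_{j,l=0}^J$ is at least half its supremum. By Cramer's rule, Lagrange interpolation at these nodes has the form

$$\Pi_J\varphi=\sum_{j=0}^J\frac{\varphi(v_j)}{\max(1,v_j)^J}\,\psi_j,\qquad\|\psi_j\|_J\le2.\tag{2}$$

Thus $\Pi_J$ is a projection of norm at most $2J+2$.

The third tool turns pointwise estimates into sums of squares. For a form $h$ in $t_1,\dots,t_n$, consider all finite expressions $h=\sum_\nu\prod_jh_{\nu j}$ in which each $h_{\nu j}$ is a form in two of the variables. Define

$$\|h\|_*=\inf\sum_\nu\prod_j\max_{[0,1]^2}|h_{\nu j}|.$$

This norm is submultiplicative, and monomials have norm at most one.

**Lemma 3.** *Let $h$ be a form of degree $d\ge1$, and put $t_i=z_i^2$.*

*(a) We have $2^{n^2}\|h\|_*\sum_it_i^d\pm h\in\Sigma$.*

*(b) Suppose that $h=t_i^dP\big((t_l/t_i)_{l\ne i}\big)$, where $P$ has degree at most $J$ in each variable and $(n-1)J\le d$. Then $\|h\|_*\le(2J+2)^{n-1}\|P\|_J$.*

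**Proof:** (a) Consider one product whose factors are bounded by one on $[0,1]^2$. After merging factors in the same pair of variables, there are at most $\binom n2$ of them. For a factor $b(t_i,t_j)$ of degree $e$, put $s_b=t_i^e+t_j^e$. Then $s_b\pm b\in\Sigma$ by (F1). The identity

$$2(ss'\pm bb')=(s+b)(s'\pm b')+(s-b)(s'\mp b')$$

gives $\prod s_b\pm\prod b\in\Sigma$ by induction. Finally, $\prod s_b$ is a sum of at most $2^{\binom n2}$ monomials $t^a$, and $\sum t_i^d-t^a\in\Sigma$ by (F3). Sum over a nearly optimal expression for $h$.

(b) Apply (2) in each variable of $P$, and homogenize each $\psi_j(t_l/t_i)$ to a binary form of degree $J$. $\square$

## 4 Main Results

We first allow a multiplier. The idea is to certify the form separately at each scale of the variables, and to join the certificates using Lemma 1.

**Theorem 1.** *There is an absolute constant $C$ such that, for every copositive $M$ of order $n$, every $k\ge1$ and every $r\ge Cn^4k\log(nk)$,*

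$$M+2^{-k}\|M\|I\in\mathcal K_n(k,r).$$

**Proof:** Assume $\|M\|=1$, and put $D=\sum z_i^2$. Let $\mathcal T_d$ be the cone of polynomials $F(\tau_1,\dots,\tau_n)$ of degree at most $d$ for which $D^dF(z_1^2/D,\dots,z_n^2/D)\in\Sigma$. It contains the squares of degree at most $d$, and $\mathcal T_d\mathcal T_e\subseteq\mathcal T_{d+e}$. By (F2), it also contains each polynomial in a single $\tau_i$, of degree at most $d$, that is nonnegative on $[0,1]$.

*A certificate at one scale.* For $c\in\mathbb R^n_{>0}$, let $E=\operatorname{diag}(c)$. Let $\nu(c)$ be the least $\nu\ge0$ for which $M+\nu E^{-2}$ is positive semidefinite. Directly from this definition,

$$\nu(c')\le e^{2s}\nu(c)\quad\text{if }|\log(c_i'/c_i)|\le s\text{ for all }i.\tag{3}$$

We claim that, for all $u\in\mathbb R^n$,

$$q_M(Eu)\ge\nu(c)\big(\tfrac14-10n|u-\mathbf 1|^2\big).\tag{4}$$

This is clear if $\nu=\nu(c)$ is zero. Otherwise, let $v$ be a unit eigenvector of $EME$ with eigenvalue $-\nu$.

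- If $|u-\mathbf 1|\le1/2$, both vectors $u\pm v/2$ are nonnegative. Averaging the values of the form at these two vectors gives $q_M(Eu)\ge\nu/4$.
- If $|u-\mathbf 1|>1/2$, then $q_M(Eu)\ge-\nu|u|^2\ge-\nu(8n+2)|u-\mathbf 1|^2$, which also implies (4).

By (F1), the difference between the two sides of (4) is a sum of squares of affine functions of $u$.

*The scales.* Put $\beta=(3n^2)^{-2}$ and $y(\tau)=\tau^k+\beta^k$. With $\tau=\sin^2(\theta/2)$,

$$\Big|\frac{d\log y}{d\theta}\Big|\le\frac{k\tau^{k-1/2}}{\tau^k+\beta^k}\le3n^2k.$$

Take the partition of Lemma 1, with $L$ so large that $\delta=3\pi n^2k/L\le1/4$. Let $c_a$ be the value of $y$ at the midpoint of $I_a$.

Suppose $\theta\in I_b$, and write $j=|a-b|$. Then $|\log(y/c_a)|\le\delta(j+1)$, so $w_a(y/c_a-1)^2\le C\delta^2e^{-j}$. On the other hand, Jensen's inequality and Lemma 1 give

$$\sum_{b'}e^{-|a-b'|}w_{b'}\ge e^{-j}\exp\Big(-\sum_{b'}|b-b'|w_{b'}\Big)\ge e^{-j}/C.$$

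Consequently, on all of $[0,1]$,

$$w_a\,(y/c_a-1)^2\le C_1\delta^2\sum_be^{-|a-b|}w_b,\tag{5}$$

with $C_1$ absolute.

*Joining the certificates.* For $\mathbf a\in\{1,\dots,L\}^n$, write $w_{\mathbf a}=\prod_iw_{a_i}(\tau_i)$ and $\nu_{\mathbf a}=\nu(c_{a_1},\dots,c_{a_n})$. Put $y_i=y(\tau_i)$ and $W=\sum_{\mathbf a}\nu_{\mathbf a}w_{\mathbf a}$. Let $d=2k+n\max_a\deg w_a$, and write $F\succeq G$ for $F-G\in\mathcal T_d$.

Multiplying (4) by $w_{\mathbf a}$ and summing gives

$$q_M(y_1,\dots,y_n)\succeq\tfrac14W-10n\sum_i\sum_{\mathbf a}\nu_{\mathbf a}w_{\mathbf a}(y_i/c_{a_i}-1)^2.$$

Inequality (5) involves one variable, so after multiplication by the other weights it holds in the order $\succeq$. By (3), changing $a_i$ to $b$ changes $\nu_{\mathbf a}$ by a factor of at most $e^{|a_i-b|/2}$. Since $\sum_{j\in\mathbb Z}e^{-|j|/2}<5$, each inner sum is $\preceq5C_1\delta^2W$. Therefore

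$$q_M(y_1,\dots,y_n)\succeq\big(\tfrac14-50C_1n^2\delta^2\big)W\succeq0,$$

provided that $L=\lceil Cn^3k\rceil$. Then $d\le Cn^4k\log(nk)$.

*Removing the shift.* Put $x_i=\tau_i^k$. The polynomial

$$q_M(x)+3n^2\beta^k-q_M(x+\beta^k\mathbf 1)$$

is a sum of univariate polynomials that are nonnegative on $[0,1]$. Hence $q_M(x)+3n^2\beta^k\in\mathcal T_d$, that is,

$$D^{d-2k}\big(q_M(z_1^{2k},\dots,z_n^{2k})+3n^2\beta^kD^{2k}\big)\in\Sigma.$$

By (F3), $n^{2k-1}\sum z_i^{4k}-D^{2k}\in\Sigma$. Since $3n^{2k+1}\beta^k\le2^{-k}$, the theorem follows. $\square$

For integer data, the degree becomes polynomial in the length of the input.

**Corollary 1.** *Let $M$ be a strictly copositive integer matrix with $\|M\|\le B$. Then $M\in\mathcal K_n(k,r)$ for some $k=O(n\log(nB))$ and $r=O(n^4k\log(nk))$.*

**Proof:** Let $\gamma>0$ be the minimum of $q_M$ on the standard simplex, and take a minimizer $x$ with minimal support $S$. Then $M_Sx_S=\gamma\mathbf 1$ and $\mathbf 1^Tx_S=1$. This linear system in $(x_S,\gamma)$ is nonsingular, since moving along a kernel direction would preserve the value and reduce the support.

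Cramer's rule gives $\gamma\ge1/((n+1)!\,B^n)$. The matrix $M-\gamma I$ is copositive and has norm at most $B$. Apply Theorem 1 to it with $2^{-k}B\le\gamma$. $\square$

We now remove the multiplier. Dividing a certificate by it produces squares of rational functions. The next theorem replaces these by polynomials in finer roots of the variables, without increasing their degree in $x$.

**Theorem 2.** *For each $n$ there is a constant $C_n$ with the following property. If $k\ge20n^2$ and $A\in\mathcal K_n(k,r)$, then for every integer $\lambda\ge2$,*

$$A+C_n^{\,k+r}\lambda^{-k/(4n)}\|A\|I\in\mathcal K_n(k\lambda,0).$$

**Proof:** In this proof $C$ may depend on $n$. Assume $\|A\|=1$. We may raise the exponent of the multiplier to $2\rho$, where $nk\le\rho\le r+nk$. Put $R=2k+2\rho$.

Write $\tau_i$ for the squared variables, $D=\sum\tau_i$, and $f=q_A(\tau_1^k,\dots,\tau_n^k)$. Averaging the certificate over sign changes gives

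$$D^{2\rho}f=\sum_s\tau^{\gamma_s}G_s(\tau)^2.\tag{6}$$

Here $\gamma_s\in\{0,1\}^n$, and $G_s$ is a form of degree $\rho+d_s$, where $d_s=k-|\gamma_s|/2$ is an integer. Let $\|G\|_1$ be the sum of the absolute values of the coefficients of $G$. Integrating (6) over $[1,2]^n$ and expanding in Legendre polynomials shows that

$$\sum_s\|G_s\|_1^2\le C^R.\tag{7}$$

From now on $\tau_i=t_i^\lambda$, where $t_i=z_i^2$ are new variables. Put $m=k-n$, and let $\mu$ be the largest odd integer with $(n-1)(\mu+1)\le m$. Then $\mu>k/n-4$. Put $\Gamma=(4k\lambda)^n$, and let $\mathbf e_i$ denote the unit vectors.

*Approximate quotients.* Fix $i$, and set $v_l=t_l/t_i$ and $u_l=v_l^\lambda$, so that $u_i=1$. For $b\in\mathbb N^n$ with $|b|\le R$, consider

$$p_b=\tau^b/D^{|b|}\in[0,1]$$

as a function of the $v_l$ with $l\ne i$. Apply $\Pi_{\mu\lambda}$ in each of these variables to obtain a polynomial $P_b$. Then $P_0=1$ and $\|P_b\|_{\mu\lambda}\le\Gamma$.

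If $b\ne0$ and all variables but $v_l$ are fixed, $p_b$ is a function from Lemma 2 times a constant in $[0,1]$, with $a=\sum_{j\ne l}u_j\ge1$. Telescoping over the $n-1$ projections gives

$$\|P_b-p_b\|_{\mu\lambda}\le C^R\,\Gamma\,\lambda^{-\mu/2}.$$

Define $Y_{i,b}=\tau_i^mP_b$, a form of degree $m\lambda$ in $t$. The identity $u_jp_b=(\sum_lu_l)\,p_{b+\mathbf e_j}$ holds exactly. Hence the polynomial $u_jP_b-(\sum_lu_l)P_{b+\mathbf e_j}$ has $\|\cdot\|_{(\mu+1)\lambda}$ norm at most $C^R\Gamma\lambda^{-\mu/2}$. Its degree in each variable is at most $(\mu+1)\lambda$. By Lemma 3(b),

$$Y_{i,0}=\tau_i^m,\qquad\|Y_{i,b}\|_*\le\Gamma^2,\qquad\|\tau_jY_{i,b}-DY_{i,b+\mathbf e_j}\|_*\le C^R\Gamma^2\lambda^{-\mu/2},\tag{8}$$

the last for $|b|<R$.

*Multiplication rules.* Write $F\approx G$ if $\|F-G\|_*\le C^R\Gamma^4\lambda^{-\mu/2}$. Each relation below is a combination of the errors in (8), with coefficients of total size at most $C^R$. Each error is multiplied by a monomial, by at most $R$ factors $D$, and by at most one $Y$. Since $\|D\|_*\le n$, the stated bound holds throughout.

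Repeated use of (8) gives

$$\tau^cY_{i,b}\approx D^{|c|}Y_{i,b+c}.\tag{9}$$

It also allows an index to pass from one factor to another:

$$DY_{i,b}Y_{j,b'+\mathbf e_l}\approx\tau_lY_{i,b}Y_{j,b'}\approx DY_{i,b+\mathbf e_l}Y_{j,b'}.$$

Moving all of $b'$ in this way, and then using $Y_{j,0}=\tau_j^m$ and (9), we find

$$DY_{i,b}Y_{j,b'}\approx D^{m+1}Y_{i,\,b+b'+m\mathbf e_j}.\tag{10}$$

For an exponent $b$ with $|b|\ge nm$, choose an index $i(b)$ with $b_{i(b)}\ge m$, and put $\widehat Y_b=Y_{i(b),\,b-m\mathbf e_{i(b)}}$. Define a linear map $Z$ on forms of degree $R$ in $\tau$ by

$$Z(\tau^b)=D^{2k-m}\widehat Y_b .$$

The left side of (10) is symmetric in its two factors, and $2k-m\ge m+1$. So the choice of index does not matter:

$$Z(\tau^b)\approx D^{2k-m}Y_{i,\,b-m\mathbf e_i}\quad\text{for every }i\text{ with }b_i\ge m.\tag{11}$$

*The right side of (6).* Write $G_s=\sum_bG_{s,b}\tau^b$, and define

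$$g_s=D^{d_s-m}\sum_bG_{s,b}\widehat Y_b .$$

This is a polynomial in $t$, because $d_s>m$ and $\deg G_s\ge nm$. By (10), (9) and (11),

$$\tau^{\gamma_s}D^{2d_s-2m}\widehat Y_b\widehat Y_{b'}\approx Z(\tau^{b+b'+\gamma_s}).$$

Together with (6) and (7), this gives $\sum_s\tau^{\gamma_s}g_s^2\approx Z(D^{2\rho}f)$.

*The left side of (6).* Summing (8) over $j$ gives $DY_{i,b}\approx D\sum_jY_{i,b+\mathbf e_j}$. A monomial $\tau^\alpha$ of $f$ has $\alpha_i\ge k$ for some $i$. Use (9), apply the last relation $2\rho$ times, and finish with (11):

$$\tau^\alpha\approx D^{2k-m}Y_{i,\alpha-m\mathbf e_i}\approx\sum_{|c|=2\rho}\binom{2\rho}{c}D^{2k-m}Y_{i,\alpha+c-m\mathbf e_i}\approx Z(D^{2\rho}\tau^\alpha).$$

We conclude that $f\approx\sum_s\tau^{\gamma_s}g_s^2$, and the latter is a sum of squares in $z$. Since $k\ge20n^2$, we have $\mu/2-4n\ge k/(4n)$. The difference therefore has norm at most $C^{k+r}\lambda^{-k/(4n)}$. Lemma 3(a), with $d=2k\lambda$, completes the proof. $\square$

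Combining the two theorems gives the main result.

**Theorem 3.** *For each $n$ there are $c>0$ and $k_0$ such that, for every copositive $M$ of order $n$ and every power of two $k\ge k_0$,*

$$M+\exp(-k^c)\operatorname{Diag}(M)\in\mathcal K_n(k,0).$$

**Proof:** A row with zero diagonal entry is nonnegative, so it can be split off. The assertion for order $n$ implies the assertion for smaller orders, by padding with an identity block and then setting variables to zero. We may therefore assume that the diagonal is positive and, by scaling invariance, that it equals one. Copositivity then gives $m_{ij}\ge-1$.

As in [8], an entry $m_{ij}>1$ may be lowered to one. The new form is affine along $\mathbf e_i-\mathbf e_j$, so it is minimized on the simplex at a point with $x_ix_j=0$, where it has not changed. The part removed is entrywise nonnegative. Thus we may assume $\|M\|=1$.

Let $j\ge20n^2$ be a power of two less than $k$, and let constants depend on $n$. By Theorem 1, $M+2^{-j}I\in\mathcal K_n(j,r)$ for some $r\le Cj\log j$. Theorem 2 with $\lambda=k/j$ gives

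$$M+\big(2^{-j}+2C_n^{\,j+r}\lambda^{-j/(4n)}\big)I\in\mathcal K_n(k,0).$$

There is $K=K(n)$ such that the second term is at most $2^{-j}$ whenever $\lambda\ge j^K$. Take the largest power of two $j$ with $j^{K+1}\le k$. The total error is at most $2^{1-j}$, and $j\ge\frac12k^{1/(K+1)}$. Any $c<1/(K+1)$ works for large $k$. $\square$

Equivalently, suppose that $0<\varepsilon<1/2$ and $M-\varepsilon\operatorname{Diag}(M)$ is copositive. Then $q_M$ becomes a sum of squares after $O_n(1+\log\log1/\varepsilon)$ repetitions of the substitution $x_i=z_i^2$.

The estimates carry over to matrices with unknown coefficients, the setting emphasized in [13]. Let $M(\xi)$ be affine in $\xi$. Suppose that $M(\xi^*)$ and $M(\xi^0)-\gamma I$ are copositive with norms at most $B$, where $\gamma>0$, and that $\theta=2^{-k}B/\gamma\le1$. Then $M\big((1-\theta)\xi^*+\theta\xi^0\big)$ passes the test of Theorem 1. So a strictly feasible copositive program whose optimum is attained is approximated with error $O(2^{-k})$.

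## 5 Examples

Let $H$ be the matrix of the Horn form

$$h(x)=\Big(\sum_{i=1}^5x_i\Big)^2-4\sum_{i=1}^5x_ix_{i+1},$$

with indices modulo five. It belongs to $\mathcal K_5(1,1)$ [13], but to no $\mathcal K_5(k,0)$ [14]. We make the sign argument of [14] quantitative, and use a diagonal scaling to neutralize the multiplier, as in [6].

**Theorem 4.** *There is an absolute constant $C$ with the following property. For all $k\ge1$ and $r\ge0$, some diagonal scaling $M$ of $H$ has $\|M\|=1$ and*

$$M+\varepsilon I\notin\mathcal K_5(k,r)\quad\text{for }0\le\varepsilon\le(2k+r)^{-Ck}.$$

*For $r=0$ one may take $M=H$. Padding with zeros gives the same bound for every $n\ge5$.*

**Proof:** Put $N=2k+r$, $\Theta=N^{C_2}$, $T=\Theta^{2k}$ and $\sigma=\Theta^{-17}$, where $C_2$ is a large absolute constant. Let $M=EHE$ with $E=\operatorname{diag}(\sigma^{2k},1,1,1,1)$. Suppose that $\varepsilon\le T^{-66}$, and that $M+\varepsilon I$ has a certificate $|G(z)|^2$, where $G$ is a vector of forms of degree $N$.

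Substitute $z_1=w_1$ and $z_i=\sigma w_i$ for $i>1$. Put $x_i=w_i^{2k}$ and $g=G/(w_1^r\sigma^{2k})$. We use coordinates $a\in[-8,8]^5$, defined by $w_i=\Theta^{a_i}$, so that $x_i=T^{a_i}$. On this box the multiplier divided by $w_1^{2r}$ lies between $1$ and $(1+4\Theta^{-2})^r\le2$. Hence

$$h(x)\le|g|^2\le2h(x)+10T^{-16}.\tag{12}$$

Write $\approx$ for equality up to $CN^6\Theta^{-1/64}$. This error is as small as we wish when $C_2$ is large.

*Bounded Laurent polynomials are nearly constant.* Let $P(v)$ be a vector Laurent polynomial with exponents in $[-J,J]$, and suppose $|P|\le B$ on $[1/S,S]$, where $S\ge4$. The expression

$$|P(v)-P(1)|^2+|P(1/v)-P(1)|^2$$

is a polynomial of degree at most $2J$ in $v+1/v$. It is bounded by $8B^2$ and vanishes at $v=1$. So (F4) gives

$$|P(v)-P(1)|\le12JB\sqrt{\max(v,1/v)/S}.\tag{13}$$

Call a *cell* a subset of the box defined by equations $a_i=0$, inequalities $a_i\le a_j$, and integer bounds on coordinates. Its *inner points* are the integer points that satisfy all its inequalities strictly, including those of the box. The segment between two inner points stays in the cell when extended by $1/32$ of its length at each end.

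Apply (13) along this segment, centered at its midpoint. It shows that a Laurent polynomial in $w$ with exponents in $[-N,N]^5$, bounded by $CN^3$ on a cell, has $\approx$ equal values at all inner points of that cell.

*Equal signs.* On the cell where $a_i$ is the largest coordinate, (12) gives $|g/x_i|\le C$. Let $c_i$ be the value of $g/x_i$ at $a=\mathbf e_i$. Then $|c_i|\ge1/2$ by (12), and $g/x_i\approx c_i$ at all inner points of this cell.

For $x\ge0$ we have

$$|h-(x_1-x_2+x_3)^2|\le C(x_4+x_5)\max_ix_i.\tag{14}$$

So $g/x_3$ is also bounded by $C$ on the cell given by $a_1=a_2=0$, $|a_3|\le2$ and $a_4,a_5\le-6$. Its inner point $(0,0,1,-7,-7)$ is also an inner point of the cell where $a_3$ is largest. Therefore $g/x_3\approx c_3$ at both

$$(0,0,0,-7,-7)\quad\text{and}\quad p=(0,0,-1,-7,-7).$$

The hypotheses are invariant under the symmetries of the pentagon. Reflection gives $g/x_1\approx c_1$ at $(0,0,0,-7,-7)$, so $c_1\approx c_3$. Rotation then gives $c_3\approx c_5$. With $p'=(0,0,-7,-7,-1)$, we also have

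$$Tg(p)\approx c_3,\qquad Tg(p')\approx c_5.$$

*Opposite signs.* Consider the cell given by $a_1=a_2=0$ and $a_3,a_4,a_5\le0$. Starting from any of its points, let $w_1$ vary in $[e^{-1/N},e^{1/N}]$. Then $|g|\le C$ by (12). Applying (F4) to $w_1^Ng$ shows that

$$|\partial g/\partial x_1|\le CN^3,\qquad|\partial^2g/\partial x_1^2|\le CN^6\qquad\text{for }|x_1-1|\le1/N.$$

The derivative $g'=\partial g/\partial x_1$ is a Laurent polynomial in $w$ with exponents in $[-N,N]^5$. Hence $g'(p)\approx g'(p')$.

At $p$, change $x_1$ to $1-1/T$. Then $x_1-x_2+x_3=0$, so $|g|\le CT^{-3}$ by (12) and (14). Taylor's formula gives $c_3\approx g'(p)$.

At $p'$, change $x_1$ to $1+1/T$. Then $x_5-x_1+x_2=0$, and in the same way $c_5\approx-g'(p')$.

Thus $c_3\approx-c_5$ and $c_3\approx c_5$, contradicting $|c_3|\ge1/2$. Since $T^{-66}=N^{-132C_2k}$, the first assertion follows.

If $H+\varepsilon I\in\mathcal K_5(k,0)$, scaling invariance puts $M+\varepsilon E^2$ in the same cone, and hence also $M+\varepsilon I$. This gives the assertion for $r=0$. For $n>5$, set the additional variables to zero. $\square$

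## 6 Conclusions

The polynomial convergence of the tests in [13] comes from fixing the substitution: by Theorem 4, it persists for every fixed $k$ when $n\ge5$. When $k$ grows, the multiplier can be dropped. For fixed $n\ge5$, Theorems 3 and 4 show that the least power of two $k$ with worst-case error $\varepsilon$ lies between two positive powers of $\log(1/\varepsilon)$. With the multiplier, Theorems 1 and 4 determine the necessary degree, for fixed $n$, up to a factor $O((\log\log1/\varepsilon)^2)$.

Two limitations remain. The exponent $c$ obtained in Theorem 3 is small and depends on $n$, and we have not determined whether the multiplier-free error is actually $e^{-\Omega(k)}$. Also, the results concern degrees. The LMIs still grow exponentially with $n$, and their numerical conditioning has not been studied here.

## References

[1] A. A. Ahmadi, S. Dash, Y. Hua, and B. Stellato. Disjunctive sum of squares. arXiv:2605.28674, 2026.

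[2] J. Baek and L. F. Vargas. Sum-of-squares certificates for copositive matrices via recursive identities: the de Klerk–Pasechnik conjecture and Hoffman–Pereira matrices. arXiv:2609.01010, 2026.

[3] A. Taveira Blomenhofer, S. Gribling, D. Henrion, M. Korda, P. Kumar, V. Magron, L. Slot, L. F. Vargas, and J. Vera. Optimal degree bounds for sum-of-squares representations. arXiv:2610.24638, 2026.

[4] M. Bodirsky, M. Kummer, and A. Thom. Spectrahedral shadows and completely positive maps on real closed fields. arXiv:2206.06312, 2022.

[5] I. M. Bomze and E. de Klerk. Solving standard quadratic optimization problems via linear, semidefinite and copositive programming. *J. Global Optim.*, 24:163–185, 2002.

[6] P. J. C. Dickinson, M. Dür, L. Gijben, and R. Hildebrand. Scaling relationship between the copositive cone and Parrilo's first level approximation. *Optim. Lett.*, 7, 2013.

[7] K. Fang and H. Fawzi. The sum-of-squares hierarchy on the sphere and applications in quantum information theory. *Math. Program.*, 190, 2021.

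[8] A. J. Hoffman and F. Pereira. On copositive matrices with −1, 0, 1 entries. *J. Combin. Theory Ser. A*, 14, 1973.

[9] A. Hurwitz. Über den Vergleich des arithmetischen und des geometrischen Mittels. *J. Reine Angew. Math.*, 108:266–268, 1891.

[10] A. E. Ingham. A note on Fourier transforms. *J. London Math. Soc.*, 9, 1934.

[11] M. Laurent and L. F. Vargas. Exactness of Parrilo's conic approximations for copositive matrices and associated low order bounds for the stability number of a graph. arXiv:2109.12876, 2021.

[12] D. J. Newman. A general Müntz–Jackson theorem. *Amer. J. Math.*, 96, 1974.

[13] P. A. Parrilo. Semidefinite programming based tests for matrix copositivity. In *Proceedings of the 39th IEEE Conference on Decision and Control*, 2000.

[14] V. Powers and B. Reznick. A note on mediated simplices. arXiv:1909.11008, 2019.

[15] B. Reznick. Forms derived from the arithmetic-geometric inequality. *Math. Ann.*, 283:431–464, 1989.

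[16] M. Schweighofer and L. F. Vargas. Sum-of-squares certificates for copositivity via test states. arXiv:2310.12853, 2023.

[17] P. Borwein and T. Erdélyi. *Polynomials and Polynomial Inequalities*. Springer, 1995.
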